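# Quadratic versus Nonquadratic Control Lyapunov-Krasovskii Functionals for Linear Stochastic Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which systems admit the smoothly separable stochastic control Lyapunov-Krasovskii functionals of Pan, Ren and Sun, and whether nonquadratic ones certify more than quadratic ones. We treat linear systems with discrete and distributed delays in the drift, undelayed multiplicative noise and unconstrained inputs. The derivative of the memory part of a functional is assumed bounded on bounded sets. Without noise, such a functional exists if and only if a quadratic one does, and both properties are equivalent to a frequency inequality. With noise, the equivalence fails. Functionals of quadratic growth improve the certifiable gain of the delayed term by a factor of at most $\sqrt r$ for one delay, and at most $1+2(r-1)/\pi$ in general, where $r$ is the number of unactuated directions. The first constant is optimal whenever a Hadamard matrix of order $r$ exists. The second is optimal for every $r$ up to the additive constant $1-2/\pi$.

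**Index Terms.** Control Lyapunov-Krasovskii functionals, converse theorems, multiplicative noise, stochastic time-delay systems.

## I. Introduction

Control Lyapunov functions are a basic tool for stabilization and safety-critical control. For delay-free control-affine systems, they yield a controller through Sontag's formula [1], and Artstein's theorem [2] shows that assuming their existence costs essentially nothing. For time-delay systems, closed-form designs use *smoothly separable* functionals $V_1(x(t))+V_2(x_t)$ [3] whose memory part $V_2$ is invariantly differentiable [4]. Such functionals underlie the safe stabilization method of [5] and its stochastic extension by Pan, Ren and Sun [6], which starts from a stochastic control Lyapunov-Krasovskii functional (SCLKF). The reach of these designs therefore depends on which systems have an SCLKF.

Existing works do not settle this question. General converse theorems, surveyed in [7], give no separable structure. Complete-type functionals characterize the stability of linear systems [8], and recently also mean-square stability [9], but they couple the current state to the history. Simple quadratic functionals lead to matrix inequalities [10], whose relation to scaled small-gain conditions and to delay-independent stability is understood in the deterministic case [11], [12]. Those results fix the quadratic form in advance, whereas an SCLKF may have a nonconvex $V_1$ that is flat at the origin, a general memory part, and a nonlinear controller. For switched systems, the loss from using quadratic Lyapunov functions is known [13]. We know of no corresponding result for SCLKFs.

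In this paper we determine what this freedom is worth for linear systems with undelayed noise, under the boundedness assumption in Definition 1. Our contributions are two-fold.

1. Any SCLKF forces a frequency inequality on the drift. Without noise, this inequality also yields a quadratic SCLKF (Theorem 1). In particular, some stabilizable systems have no SCLKF.
2. With noise, nonquadratic SCLKFs are strictly stronger. For functionals of quadratic growth we bound their advantage (Theorem 2). The bound for one delay is optimal in Hadamard dimensions, and the general bound is optimal up to an additive constant below $0.37$ (Theorem 3).

Several ideas are borrowed. Integrating out a storage function comes from dissipativity theory [14], and conjugate Lyapunov functions appear in [15]. The Gaussian rounding and the penalized projection in Section IV are inspired by work on Grothendieck's inequality [16], [17]. The noise in Theorem 3 is of the kind used in models of quantum state reduction [18].

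Section II fixes the setting. Section III studies the existence of SCLKFs, and Section IV quantifies the effect of noise. Section V gives an example, and Section VI concludes.

## II. Preliminaries

We write $|x|$ for the Euclidean norm, $|x|_1=\sum_i|x_i|$, $v^*$ for the conjugate transpose, and $\mathbf E$ for expectation. The complexification of a subspace $\mathbb F$ is $\mathbb F_{\mathbb C}$. The space of right-continuous, piecewise continuous maps $[-\Delta,0]\to\mathbb R^n$ with the supremum norm is $\mathcal{PC}$, and $x_t(\theta)=x(t+\theta)$. A matrix measure $\mu$ has variation $|\mu|$ and total variation $\|\mu\|$. The positive constants $c,\bar c$ may change from line to line.

### A. Linear Stochastic Time-Delay Control Systems

Consider
$$dx(t)=\big(Ax(t)+\kappa\mathcal Bx_t+Gu\big)dt+\sum_{j=1}^dC_jx(t)\,dw_j(t),\qquad \mathcal B\phi=\int_{[-\Delta,0)}\eta(d\theta)\phi(\theta).\tag{1}$$
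Here $x\in\mathbb R^n$, the input $u$ is unconstrained, the $w_j$ are independent Brownian motions, and $\kappa>0$ is the gain of the delayed term. The real matrix measure $\eta$ consists of finitely many point masses and an integrable density. As in [6], $\Delta$ is an upper bound on the delays, and we allow it to be enlarged. Put
$$\mathbb K=\ker G^\top,\qquad r=\dim\mathbb K,\qquad \hat B(\omega)=\int e^{i\omega\theta}\eta(d\theta).$$
We assume $r\ge1$ and denote by $\mathcal M$ the closure of $\hat B(\mathbb R)$, which is compact.

**Definition 1** (cf. [6]). A functional $V(\phi)=V_1(\phi(0))+V_2(\phi)$ on $\mathcal{PC}$ is an *SCLKF* if the following hold.

(i) $V_1$ is of class $C^2$, and $\alpha_1(|\phi(0)|)\le V_1(\phi(0))\le V(\phi)\le\alpha_2(\|\phi\|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$.

(ii) $V_2\ge0$ is locally Lipschitz. The right derivative $D^+V_2(\phi)$ of $V_2(x_t)$ at $t=0$ exists and is the same for all continuous continuations $x$ of $\phi$. The functional $D^+V_2$ is continuous and bounded on bounded sets.

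(iii) For some $\gamma_1\in\mathcal K$ and all $\phi\ne0$, we have $\inf_u\{\mathcal LV_1(\phi)+D^+V_2(\phi)\}<-\gamma_1(V(\phi))$. Here, with $x=\phi(0)$,
$$\mathcal LV_1(\phi)=\nabla V_1(x)^\top(Ax+\kappa\mathcal B\phi+Gu)+\tfrac12\sum_j(C_jx)^\top\nabla^2V_1(x)C_jx .$$

The boundedness in (ii) is our addition to the definition in [6]. We write $\gamma(x)=\gamma_1(V_1(x))$.

**Definition 2.** An SCLKF is *quadratic* if $V_1$ and $V_2$ are quadratic forms. It has *quadratic growth* if $c|x|^2\le V_1(x)\le\bar c|x|^2$ and $\gamma(x)\ge c|x|^2$ for all sufficiently large $|x|$.

For a finite positive measure $\mathfrak m$ on $[-\Delta,0]$, we will use the standard functional
$$U_{\mathfrak m}(\phi)=\int\!\!\int_\theta^0|\phi(s)|^2ds\,\mathfrak m(d\theta),\qquad D^+U_{\mathfrak m}(\phi)=\|\mathfrak m\|\,|\phi(0)|^2-\int|\phi|^2d\mathfrak m .$$

## III. Existence of Stochastic Control Functionals

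We characterize quadratic SCLKFs in Section III-A and turn to arbitrary ones in Section III-B.

### A. Quadratic Functionals

The first lemma eliminates both the input and the memory part. Given an SCLKF, let $\mathbb D=\{x:\nabla V_1(x)\in\mathbb K\}$, which contains $0$, and
$$\ell(x)=-\nabla V_1(x)^\top Ax-\tfrac12\sum_j(C_jx)^\top\nabla^2V_1(x)C_jx-\gamma(x).$$

**Lemma 1.** Let $x(t)$, $t\in\mathbb R$, be a measurable stationary process in $\mathbb D$, not necessarily a solution of (1). Suppose that $|x(0)|^2$, $|\nabla V_1(x(0))|^2$ and $\ell(x(0))$ are integrable. Then
$$\kappa\,\mathbf E[\nabla V_1(x(0))^\top\mathcal Bx_0]\le\mathbf E[\ell(x(0))].$$

*Proof.* By replacing $x(t)$ with $0$ when $|x(t)|>R$ and using dominated convergence, we may assume $|x(t)|\le R$. Fix a sample path and $T>0$. By Lusin's theorem, there are continuous paths $x^k$ on $[-\Delta,T]$, bounded by $R$, that agree with $x$ outside sets whose measures tend to zero.

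The function $t\mapsto V_2(x^k_t)$ is continuous and has a continuous right derivative. Hence $\int_0^TD^+V_2(x_t^k)dt\ge-\alpha_2(R)$. When $x^k(t)=x(t)$, the input drops out of (iii), so
$$D^+V_2(x_t^k)\le\ell(x(t))-\kappa\nabla V_1(x(t))^\top\mathcal Bx_t^k .$$
This includes the case $x_t^k=0$, where both sides vanish. At the remaining times, $D^+V_2(x_t^k)$ is bounded above uniformly in $k$. Moreover, $\int_0^T|\mathcal Bx^k_t-\mathcal Bx_t|dt\le\|\eta\|\,\|x^k-x\|_{L^1}\to0$. Therefore
$$\int_0^T\big[\ell(x(t))-\kappa\nabla V_1(x(t))^\top\mathcal Bx_t\big]dt\ge-\alpha_2(R).$$
Take expectations, divide by $T$, and let $T\to\infty$. ∎

The next proposition is a version of the classical frequency-domain reading of quadratic functionals [11], [12], in the generality needed here.

**Proposition 1.** System (1) admits a quadratic SCLKF if and only if there exist a real $X\succ0$ and $\varepsilon>0$ such that, for all $\omega\in\mathbb R$ and $v\in\mathbb K_{\mathbb C}$,
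$$2\operatorname{Re}v^*(A+\kappa\hat B(\omega))Xv+\sum_j(C_jXv)^*X^{-1}C_jXv\le-\varepsilon|v|^2.\tag{2}$$
In that case the decrease in (iii) is achieved by $u=-\lambda G^\top X^{-1}x(t)$ with $\lambda$ large.

*Proof.* Let $V_1=x^\top X^{-1}x$. Apply Lemma 1 to $x(t)=\operatorname{Re}(Xve^{i(\omega t+\vartheta)})$, where $v\in\mathbb K_{\mathbb C}$, $|v|=1$ and $\vartheta$ is a uniform phase. It shows that the left side of (2) is at most $-2\mathbf E[\gamma(x(0))]$. This bound is independent of $\omega$, and it is uniformly negative by compactness.

Conversely, assume (2) and put $P=X^{-1}$. By compactness of $\mathcal M$ and of the unit sphere, there are $\lambda,\epsilon>0$ such that, for all $\omega$,
$$\Theta(\omega):=2\lambda PGG^\top P-P(A+\kappa\hat B(\omega))-(A+\kappa\hat B(\omega))^*P-\sum_jC_j^\top PC_j\succeq4\epsilon I.$$
For a real matrix measure $\mu$, let $\mu^\sharp(d\theta)=\mu(-d\theta)^\top$. When $\mu=\mu^\sharp$, put
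$$q_\mu(\phi)=\phi(0)^\top\mu(\{0\})\phi(0)+2\phi(0)^\top\int_{\theta<0}\mu(d\theta)\phi(\theta).$$
Let $\mu$ be the measure with Fourier transform $\Theta$. For $V_1=x^\top Px$ and the stated feedback, $\mathcal LV_1=-q_\mu$.

The Wiener-Pitt theorem [19] states that a scalar measure without singular continuous part is invertible under convolution if its transform is bounded away from zero. Applied to determinants, it shows that $\mu-3\epsilon I\delta_0$ has its spectrum in a compact subset of $(0,\infty)$. A rescaled binomial series for its square root therefore converges in total variation. A partial sum gives a compactly supported real measure $\varphi$ with
$$\mu=3\epsilon I\delta_0+\varphi^\sharp*\varphi+\mu',\qquad\|\mu'\|\le\epsilon .$$
After translating $\varphi$ and enlarging $\Delta$, we may assume that $\varphi$ is supported in $[-\Delta,0]$.

Extend $\phi$ by zero to positive times, and write $\phi_t$ for its shifts. Set $q(\phi)=|\int\varphi(d\theta)\phi(\theta)|^2$ and
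$$W(\phi)=\int_0^\Delta q(\phi_t)dt=\iint\int_0^{-\max(\theta,\theta')}\phi(\theta+s)^\top\varphi(d\theta)^\top\varphi(d\theta')\phi(\theta'+s)\,ds.$$
Then $0\le W\le\|\varphi\|^2\int|\phi|^2$ and $D^+W=q_{\varphi^\sharp*\varphi}-q$. Also, $|q_{\mu'}(\phi)|\le\int|\phi|^2d\mathfrak m'$ for a positive measure $\mathfrak m'$ of mass $\|\mu'\|$. With $\mathfrak m=\mathfrak m'+\epsilon\,d\theta/\Delta$ and $V_2=W+U_{\mathfrak m}$, we obtain
$$\mathcal LV_1+D^+V_2\le-\epsilon|\phi(0)|^2-\frac\epsilon\Delta\int|\phi|^2\le-cV.$$
Thus (iii) holds with $\gamma_1(s)=cs/2$, and (i) and (ii) follow from the formulas. ∎

For commensurate discrete delays, the matrix Fejér-Riesz theorem gives an exact factor $\varphi$, so $\Delta$ need not be enlarged.

### B. Arbitrary Functionals

When (2) fails, there is a finite dual certificate. Both (2) and the existence of each kind of SCLKF are invariant under linear changes of coordinates.

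**Lemma 2.** Suppose that (2) is infeasible. After a linear change of coordinates, there exist a nonzero subspace $\mathbb F\subset\mathbb K$ with orthogonal projector $\Pi$, finitely many $v_l\in\mathbb F_{\mathbb C}$ and $M_l\in\mathcal M$, and real matrices $Y_j$ with the following properties. Put
$$\Gamma=\operatorname{Re}\sum_lM_l^*v_lv_l^*,\qquad N=A^\top\Pi+\kappa\Gamma+\sum_jC_j^\top Y_j .$$
Then $N$ and the $Y_j$ vanish on $\mathbb F^\perp$ and map into $\mathbb F$, and
$$\operatorname{Re}\sum_lv_lv_l^*=\Pi,\qquad S:=N+N^\top-\sum_jY_jY_j^\top\succeq0.\tag{3}$$

*Proof.* Take $v\in\mathbb K_{\mathbb C}$, $z_j\in\mathbb C^n$ and $M\in\mathcal M$ with $|v|^2+\sum_j|z_j|^2=1$. Represent the linear form
$$X\mapsto2\operatorname{Re}v^*(A+\kappa M)Xv+\sum_j\big(2\operatorname{Re}z_j^*C_jXv-z_j^*Xz_j\big)$$
on real symmetric matrices by a real symmetric matrix. These matrices have a compact convex hull.

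If the hull missed the positive semidefinite cone, separation would give an $X\succeq0$ at which all the forms are uniformly negative. Perturbing to $X\succ0$ and choosing $z_j=X^{-1}C_jXv$ would give (2). Hence some nontrivial finite family $(v_l,z_{jl},M_l)$ has a positive semidefinite sum. Evaluating at $X=I$ shows that some $v_l$ is nonzero.

Choose coordinates in which $\operatorname{Re}\sum v_lv_l^*$ is an orthogonal projector $\Pi$, and let $\mathbb F$ be its range. Put $Y_j=\operatorname{Re}\sum_lz_{jl}v_l^*$ and $Z_j=\operatorname{Re}\sum_lz_{jl}z_{jl}^*$. The positive semidefinite sum is $N+N^\top-\sum_jZ_j$. Since
$$Z_j-Y_jY_j^\top=\operatorname{Re}\sum_l(z_{jl}-Y_jv_l)(z_{jl}-Y_jv_l)^*\succeq0,$$
we obtain (3). By construction, $N$ and $Y_j$ vanish on $\mathbb F^\perp$. For $y\perp\mathbb F$ we have $0\le y^\top Sy=-\sum_j|Y_j^\top y|^2$. Thus $Y_j^\top y=0$ and $Sy=0$, and so $N^\top y=0$. ∎

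The certificate generates stationary test processes. Let $\zeta=(\zeta_l)$ be a square integrable complex random vector that is spherically symmetric as a real vector, and put
$$g(t)=\operatorname{Re}\sum_l\zeta_lv_le^{i\omega_lt},\qquad g=g(0).$$
The real-linear map $J:\zeta\mapsto g(\theta)$ satisfies $JJ^\top=\Pi$. Spherical symmetry gives $\mathbf E[\zeta\mid g(\theta)]=J^\top g(\theta)$, and hence
$$\mathbf E[g(0)\mid g(\theta)]=\operatorname{Re}\Big(\sum_lv_lv_l^*e^{-i\omega_l\theta}\Big)g(\theta).$$
The law of $g$ does not depend on the frequencies. Consequently, for every Borel map $h$ of at most linear growth,
$$\mathbf E\Big[g(0)^\top\!\!\int\eta(d\theta)h(g(\theta))\Big]\to\mathbf E[(\Gamma g)^\top h(g)]\quad\text{as }\hat B(\omega_l)\to M_l\text{ for all }l.\tag{4}$$

**Theorem 1.** If system (1) admits an SCLKF, then there exist $X\succ0$ and $\varepsilon>0$ such that
$$2\operatorname{Re}v^*(A+\kappa\hat B(\omega))Xv\le-\varepsilon|v|^2,\qquad\omega\in\mathbb R,\ v\in\mathbb K_{\mathbb C}.\tag{5}$$
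If all $C_j=0$, then the existence of an SCLKF, the existence of a quadratic SCLKF, and the feasibility of (5) are equivalent.

*Proof.* By Proposition 1, only the first assertion needs proof. Suppose that (5) is infeasible, and apply Lemma 2 with the $C_j$ replaced by zero. Then $N=A^\top\Pi+\kappa\Gamma$ and $N+N^\top\succeq0$.

Fix $R>0$. For $p\in\mathbb F$, let
$$\Phi(p)=\max_{|x|\le R}\{p^\top x-V_1(x)\},$$
and let $\chi(p)$ be a Borel choice of maximizer. The function $\Phi$ is convex, and $\nabla\Phi=\Pi\chi$ almost everywhere on $\mathbb F$. For $|p|<\alpha_1(R)$ the maximizer is interior, so
$$\nabla V_1(\chi(p))=p,\qquad\nabla^2V_1(\chi(p))\succeq0.\tag{6}$$
In particular, $\chi(p)\in\mathbb D$, and $\chi(p)\neq0$ when $p\ne0$.

Give $\zeta$ a smooth radial density with compact support in $\{|\zeta|<\alpha_1(R)\}$. Apply Lemma 1 to $\chi(g(t))$, discard the nonnegative Itô term, and use (4). This gives
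$$\mathbf E[(Ng)^\top\chi(g)]\le-\mathbf E[\gamma(\chi(g))]<0.$$
On the other hand, $g$ has a smooth radial density $\varrho(|p|)$ on $\mathbb F$. Let $\psi(p)=\int_{|p|}^\infty s\varrho(s)ds\ge0$, so that $\nabla\psi=-p\varrho$. Since $Ng\in\mathbb F$, integration by parts yields
$$\mathbf E[(Ng)^\top\chi(g)]=-\int_{\mathbb F}(N\nabla\psi)^\top\nabla\Phi\,dp=\frac12\int_{\mathbb F}\psi\,\operatorname{tr}\big[(N+N^\top)\,d(\nabla^2\Phi)\big]\ge0,$$
because the distributional Hessian of $\Phi$ is a positive semidefinite measure. This is a contradiction. ∎

The proof uses only the sign of the Itô term. Hence (5) remains necessary when the noise in (1) is replaced by an arbitrary nonlinear, delayed diffusion $\rho(x_t)dw$. It also needs $D^+V_2$ to be bounded above only near $\phi=0$. For (1), this follows from the stochastic small control property of [6], which requires (iii) to be achievable near the origin by small inputs.

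## IV. The Advantage of Nonquadratic Functionals under Noise

Multiplicative noise destroys the spherical symmetry used above. We now measure the resulting gap in terms of the gain $\kappa$.

### A. Upper Bounds

**Theorem 2.** Suppose that system (1) with gain $\kappa$ admits an SCLKF of quadratic growth. Then it admits a quadratic SCLKF with gain $\kappa/\mathsf K$, where
$$\mathsf K=1+\frac2\pi(r-1).$$
If $\mathcal B\phi=B\phi(-\tau)$, the same conclusion holds with $\mathsf K=\sqrt r$.

*Proof.* Suppose that (2) is infeasible at $\kappa'=\kappa/\mathsf K$, and apply Lemma 2 at that gain. For $p\in\mathbb F$, define $\Phi(p)$ and $\chi(p)$ as before, now maximizing over $\mathbb R^n$. Then (6) holds for all $p\in\mathbb F$. Put $\Lambda(p)=\ell(\chi(p))$, and note that $\chi(0)=0$ and $\Lambda(0)=0$.

Quadratic growth and the identity $p^\top\chi(p)=V_1(\chi(p))+\Phi(p)$ give
$$|\chi(p)|\le\bar c(1+|p|),\qquad0\le\Phi(p)\le\bar c(1+|p|^2),\qquad\gamma(\chi(p))\ge c|p|^2-\bar c.$$
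Also $|\Lambda(p)|\le\bar c(1+|p|^2)$. Indeed, the upper bound follows from (6), and the lower bound follows from Lemma 1 for a constant process. Thus, for every stationary square integrable process $p(t)$ in $\mathbb F$, Lemma 1 gives
$$\kappa\,\mathbf E\Big[p(0)^\top\!\!\int\eta(d\theta)\chi(p(\theta))\Big]\le\mathbf E[\Lambda(p(0))].\tag{7}$$

*Step 1: an auxiliary diffusion.* By Alexandrov's theorem [20], the convex function $\Phi$ has a second-order expansion at almost every $p\in\mathbb F$. We now write $\nabla^2\Phi(p)$ for this pointwise Hessian. For $\xi\in\mathbb R^n$ and $z\in\mathbb F$, the function
$$t\mapsto V_1(\chi(p)+t\xi)+\Phi(p+tz)-(p+tz)^\top(\chi(p)+t\xi)$$
is nonnegative and vanishes at $0$. Its second-order coefficient is therefore nonnegative:
$$\tfrac12\xi^\top\nabla^2V_1(\chi(p))\xi\ge z^\top\xi-\tfrac12z^\top\nabla^2\Phi(p)z.$$
Choose $\xi=C_j\chi(p)$ and $z=Y_jp$, sum over $j$, and use $Np\in\mathbb F$. For almost every $p$, we obtain
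$$\Lambda(p)-\kappa'(\Gamma p)^\top\chi(p)\le\mathcal G\Phi(p)-c|p|^2+\bar c,\tag{8}$$
where $\mathcal G\Phi=-(Np)^\top\nabla\Phi+\frac12\sum_j(Y_jp)^\top\nabla^2\Phi\,Y_jp$.

Let $y$ solve, in $\mathbb F$,
$$dy=-Ny\,dt+\sum_jY_jy\,dw_j+S^{1/2}dw',$$
where $w'$ is an independent Brownian motion and $y(0)$ is an independent standard Gaussian vector. By (3), $\mathbf E[y(t)y(t)^\top]=\Pi$ for all $t$. The law of $y(t)$ is symmetric. It also has a density, because $y(t)$ is an invertible affine image of $y(0)$ once the noise is given.

For $|s|\ge1$, apply Itô's formula to mollifications of $\Phi$ along $sy(t)$. Their derivatives grow polynomially, and their Hessians are positive semidefinite and converge to $\nabla^2\Phi$ almost everywhere. Discard the contribution of $w'$, use Fatou's lemma for the remaining Hessian terms, and use dominated convergence elsewhere. The result is
$$\int_0^T\mathbf E[\mathcal G\Phi(sy(t))]dt\le\mathbf E[\Phi(sy(T))]\le\bar cs^2,$$
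with $\bar c$ independent of $s$ and $T$.

Let $\bar y$ be $y$ sampled at an independent uniform time in $[0,T]$. Put $\chi_s(p)=\chi(sp)/s$ and $\Lambda_s(p)=\Lambda(sp)/s^2$. For a fixed, sufficiently large $T$, (8) gives
$$\mathbf E[\Lambda_s(\bar y)-\kappa'(\Gamma\bar y)^\top\chi_s(\bar y)]\le-c+\bar c/s^2,\qquad|s|\ge1.\tag{9}$$

*Step 2: averaging over scales.* Define
$$(\bar\chi,\bar\Lambda)=\frac1{2L}\int_{1\le|s|\le e^L}(\chi_s,\Lambda_s)\frac{ds}{|s|}.$$
This pair satisfies (7) and the growth bounds uniformly in $L$, and $\bar\Lambda$ is even. Multiplying $s$ by $a\neq0$ changes the integration range by a set of bounded $ds/|s|$-measure. Hence, for all $a\in\mathbb R$ and $p\in\mathbb F$, as $L\to\infty$,
$$\bar\chi(ap)-a\bar\chi(p)\to0,\qquad\bar\Lambda(ap)-a^2\bar\Lambda(p)\to0.\tag{10}$$
Dominated convergence allows us to use (10) inside the expectations below.

Define a measure $\nu$ on the unit sphere of $\mathbb F$ by $\int f\,d\nu=\mathbf E[|\bar y|^2f(\bar y/|\bar y|)]$. It is symmetric and independent of $L$, and
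$$\int ee^\top\nu(de)=\Pi,\qquad\|\nu\|=\dim\mathbb F\le r.$$
Put $\mathfrak a_L=\int\bar\Lambda\,d\nu$ and $\mathfrak b_L=\int(\Gamma e)^\top\bar\chi(e)\nu(de)$. By (9) and (10),
$$\limsup_{L\to\infty}(\mathfrak a_L-\kappa'\mathfrak b_L)<0.\tag{11}$$
We will contradict (11) by proving $\kappa\mathfrak b_L\le\mathsf K\mathfrak a_L+o(1)$.

*Step 3: general delays.* Let $\zeta$ be standard Gaussian as a real vector, so that $g$ is standard Gaussian in $\mathbb F$. Suppose that $\mathsf p=h(g,\xi)$, where $h$ has at most linear growth in $g$ and $\xi$ is an independent random seed. If $\mathbf E[\mathsf p\mid g]=\beta g$ for a constant $\beta$, then
$$\kappa\beta\,\mathbf E[(\Gamma g)^\top\bar\chi(\mathsf p)]\le\mathbf E[\bar\Lambda(\mathsf p)].\tag{12}$$
To see this, apply (7) to $p(t)=h(g(t),\xi(t))$, where $\xi(t)$ is resampled independently on the cells of a uniformly shifted grid of mesh $\delta$. For $\theta\le-\delta$, the seeds $\xi(0)$ and $\xi(\theta)$ are independent, so $p(0)$ can be replaced by $\beta g(0)$. The other lags contribute $O(|\eta|((-\delta,0)))$. Let $\delta\to0$ and then use (4).

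Taking $\mathsf p=\pm e$ with a fair sign in (12) gives $\bar\Lambda(e)\ge0$.

Next, put $\mathsf m(g)=\int|e^\top g|\nu(de)$. Given $g$, draw $e$ with law $|e^\top g|\nu(de)/\mathsf m(g)$, and set $\mathsf p=\mathsf m(g)\operatorname{sgn}(e^\top g)e$. Then $\mathbf E[\mathsf p\mid g]=\int ee^\top g\,d\nu=g$. Using (10) and $\mathbf E[(e^\top g)g]=e$, inequality (12) becomes
$$\kappa\mathfrak b_L\le\int\mathbf E\big[\mathsf m(g)|e^\top g|\big]\,\bar\Lambda(e)\,\nu(de)+o(1).$$
The Hermite expansion of $|\cdot|$ has only even terms. Its squared coefficients sum to $1$, and the first equals $2/\pi$. Therefore
$$\mathbf E\big[|e^\top g|\,|e'^\top g|\big]\le\frac2\pi+\Big(1-\frac2\pi\Big)(e^\top e')^2.$$
Integrating in $e'$ gives $\mathbf E[\mathsf m(g)|e^\top g|]\le\frac2\pi r+1-\frac2\pi=\mathsf K$. Since $\bar\Lambda\ge0$, this contradicts (11).

*Step 4: one delay.* Here $M_l=a_lB$ with $|a_l|=1$, so $\Gamma=B^\top R$ with $R=\operatorname{Re}\sum_l\bar a_lv_lv_l^*$. By (3) and the Cauchy-Schwarz inequality, $R$ is a contraction of $\mathbb F$. Consider the measure
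$$\frac2{\sqrt r}\max\{e'^\top Re,0\}\,\nu(de)\nu(de').$$
Its first marginal has the even density
$$\frac1{\sqrt r}\int|e'^\top Re|\,\nu(de')\le\sqrt{\|\nu\|/r}\;|Re|\le1$$
with respect to $\nu$, and the same bound holds for its second marginal. The two marginal deficits are thus symmetric positive measures of equal mass. If this mass is nonzero, add their product divided by the mass. We obtain a measure $\varpi$ with both marginals equal to $\nu$. By symmetry the added part contributes nothing to the next integral, so
$$\int e'^\top B\bar\chi(e)\,d\varpi=\frac1{\sqrt r}\int(Re)^\top B\bar\chi(e)\,d\nu=\frac{\mathfrak b_L}{\sqrt r}.$$
Take a stationary Markov chain whose consecutive states have joint law $\varpi/\|\nu\|$. Hold its states on the successive cells of a uniformly shifted grid of mesh $\tau$. Then (7) gives $\kappa\mathfrak b_L\le\sqrt r\,\mathfrak a_L$, contradicting (11). ∎

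For $r=1$ both constants equal one, so (2) is an exact test for SCLKFs of quadratic growth. The constants do not depend on the noise intensity or on the number and lengths of the delays.

### B. Sharpness

We take $G=0$, so that $r=n$, together with $\Delta=1$, one Brownian motion, and
$$C_1=C=\sigma\operatorname{diag}(1,\dots,n),\qquad A=-I-\tfrac12C^2.\tag{13}$$
For large $\sigma$, a nonquadratic $V_1$ can turn the dissipation $|x|^2$ into almost $|x|_1^2$. The next lemma makes this precise.

**Lemma 3.** Suppose that $W$ satisfies item (ii) of Definition 1, that $W(\phi)\le\bar c\int|\phi|^2$, and that for some $\vartheta<1$,
$$\kappa\phi(0)^\top\mathcal B\phi+D^+W(\phi)\le\vartheta|\phi(0)|_1^2,\qquad\phi\in\mathcal{PC}.\tag{14}$$
Then, for all large $\sigma$, system (1) with (13) admits an SCLKF of quadratic growth.

*Proof.* For $x\ne0$, let $s_k=\sum_jj^kx_j^2$, $a=s_1/s_0$ and $b=s_2/s_0-a^2$. Thus $b$ is the variance of the index $j$ under the weights $x_j^2/|x|^2$, and it vanishes only on the coordinate axes. Put
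$$\mathsf v(x)=\tfrac12\big(s_0-\sigma^{-1}s_1^2/s_0\big).$$
Along $dx=-\frac12C^2x\,dt+Cx\,dw$ we have $ds_k=2\sigma s_{k+1}dw$. Hence $s_1^2/s_0$ has drift $4\sigma^2(s_2-as_1)^2/s_0=4\sigma^2|x|^2b^2$. For the full system, with $x=\phi(0)$, it follows that
$$\mathcal L\mathsf v=-2\mathsf v-2\sigma|x|^2b^2+\kappa\nabla\mathsf v^\top\mathcal B\phi .$$
On the unit sphere, $2\mathsf v\to1$ and $\nabla\mathsf v\to x$ uniformly as $\sigma\to\infty$, and $|x|_1=1$ wherever $b=0$. By compactness, for each $\delta\in(0,1)$ and all large $\sigma$, we have $\mathsf v\ge|x|^2/4$ and
$$\mathcal L\mathsf v\le-|x|_1^2+\kappa x^\top\mathcal B\phi+\delta|x|(|x|+|\mathcal B\phi|).\tag{15}$$

We now repair the lack of smoothness at the origin. For $0<\epsilon\le\delta$, put
$$m(x)=\Big(\frac{|x|^2}{1+|x|^2}\Big)^{\epsilon/2},\qquad\tilde x=m(x)x,\qquad V_1=m^2\mathsf v.$$
The derivatives of $V_1$ of order $k\le2$ are $O(|x|^{2+2\epsilon-k})$ at the origin, so $V_1\in C^2$. Moreover, $|\nabla^km^2|\le\bar c\epsilon m^2|x|^{-k}$ for $k=1,2$. For fixed $\sigma$ and small $\epsilon$, it follows that $\mathcal LV_1$ is at most $m(x)^2$ times the right side of (15) with $2\delta$ in place of $\delta$.

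As a function of $\log|x|$, $\log m$ has slope in $(0,\epsilon)$. For $x,y\neq0$ and $\lambda=\big|\log(|\tilde x|/|\tilde y|)\big|$, this gives $|m(x)/m(y)-1|\le e^{\epsilon\lambda}-1\le\epsilon e^\lambda$. Consequently, for all $x,y$,
$$|\tilde x|\,|m(x)y-\tilde y|\le\epsilon(|\tilde x|^2+|\tilde y|^2).$$
Apply this with $y=\phi(\theta)$, and write $\tilde\phi(\theta)=m(\phi(\theta))\phi(\theta)$. We obtain
$$\mathcal LV_1\le-|\tilde x|_1^2+\kappa\tilde x^\top\mathcal B\tilde\phi+c_0\delta\Big(|\tilde x|^2+\int|\tilde\phi|^2d|\eta|\Big),$$
where $c_0$ depends only on $\kappa$ and $\|\eta\|$.

Set $V_2(\phi)=W(\tilde\phi)+U_{\mathfrak m}(\tilde\phi)$ with $\mathfrak m=c_0\delta|\eta|+\delta\,d\theta$. Since $x\mapsto\tilde x$ is Lipschitz, $V_2$ satisfies (ii). By (14),
$$\mathcal LV_1+D^+V_2\le-\big[1-\vartheta-\delta(c_0+c_0\|\eta\|+1)\big]|\tilde x|^2-\delta\int|\tilde\phi|^2.$$
Choose first $\delta$ so that the bracket is positive, then $\sigma$, and then $\epsilon$. The right side is at most $-cV$, and $|\tilde x|^2/4\le V_1\le|\tilde x|^2/2$. Hence $V$ is an SCLKF of quadratic growth with linear $\gamma_1$. ∎

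**Theorem 3.** Let $n\geq2$, and consider system (1) with $G=0$ and (13). In each of the following cases, and for all large $\sigma$, the system admits an SCLKF of quadratic growth at $\kappa=\kappa_0$ but no quadratic SCLKF at any $\kappa\ge1$.

(a) $0<\kappa_0<\sqrt n$ and $\mathcal B\phi=n^{-1/2}H\phi(-1)$, where $H$ is a Hadamard matrix of order $n$.

(b) $0<\kappa_0<2n/\pi$ and $\mathcal B$ is a suitable distributed delay with a continuous kernel, depending on $n$ and $\kappa_0$.

*Proof.* In both cases we verify (14) at $\kappa_0$. We also find an orthonormal basis $(v_l)$ of $\mathbb C^n$ and frequencies $\omega_l$ such that
$$\hat B(\omega_l)v_l=\beta_lv_l,\qquad\operatorname{Re}\beta_l=1.\tag{16}$$
These two facts suffice. Lemma 3 provides the SCLKF. If (2) holds, put $P=X^{-1}$, take $v=Pv_l$ and sum over $l$. This gives
$$0>\operatorname{tr}[P(2A+C^2+2\kappa I)]=2(\kappa-1)\operatorname{tr}P,$$
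so $\kappa<1$.

*Case (a).* The matrix $H/\sqrt n$ is orthogonal, so its eigenvectors satisfy (16) at suitable frequencies. Since $|x^\top Hy|\le|x|_1|y|_1$, inequality (14) holds with $\vartheta=\kappa_0/\sqrt n$ and $W(\phi)=\frac\vartheta2\int|\phi|_1^2$.

*Case (b).* Let $v_l=n^{-1/2}(e^{2\pi ijl/n})_{j=1}^n$ and $\omega_l=2\pi M^l$ for $l=1,\dots,n$, where $M$ is a large integer. In $L^2([-1,0],\mathbb R^n)$, consider the subspace
$$\mathcal E=\Big\{\phi(\theta)=\operatorname{Re}\sum_l\zeta_lv_le^{i\omega_l\theta}:\zeta\in\mathbb C^n\Big\},$$
on which $\|\phi\|_2^2=|\zeta|^2/2$.

By Weyl's criterion, for uniform $\theta$ the variables $e^{i\omega_l\theta}$ converge jointly in law, as $M\to\infty$, to independent uniform points $\xi_l$ on the unit circle. Sawa's inequality [21] states that $\mathbf E|\sum a_l\xi_l|\ge\frac{\sqrt\pi}2(\sum|a_l|^2)^{1/2}$ for complex $a_l$. Taking the real part of the sum multiplies the left side by $2/\pi$. Applying this to each coordinate gives $\lim_M\int|\phi|_1\ge\sqrt{n/\pi}\,|\zeta|$, and the convergence is uniform on $|\zeta|=1$ by equicontinuity. Fix $\kappa_1\in(\kappa_0,2n/\pi)$. By Jensen's inequality, we can fix $M$ such that
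$$\int|\phi|_1^2>\kappa_1\|\phi\|_2^2,\qquad\phi\in\mathcal E\setminus\{0\}.\tag{17}$$

Let $\mathcal P$ be the orthogonal projector onto $\mathcal E$, and put $\phi^\perp=\phi-\mathcal P\phi$. Let $\mathcal T$ multiply the $k$th Fourier coefficient by $2^{-|k|}$. This operator is compact, positive and injective, and it commutes with $\mathcal P$. We claim that, for some $\lambda>0$ and all $\phi$,
$$Q(\phi):=\|\mathcal P\phi\|_2^2-\lambda\langle\mathcal T\phi^\perp,\phi^\perp\rangle\le\kappa_1^{-1}\int|\phi|_1^2.\tag{18}$$
Otherwise, there are violating functions for $\lambda\to\infty$ with $\|\mathcal P\phi\|_2=1$, $\int|\phi|_1^2<\kappa_1$ and $\langle\mathcal T\phi^\perp,\phi^\perp\rangle<1/\lambda$. A weak limit point lies in $\mathcal E$ and has norm one. By weak lower semicontinuity it satisfies $\int|\phi|_1^2\le\kappa_1$, contradicting (17).

We have $Q(\phi)=\iint\phi(\theta)^\top\mathsf k(\theta-\theta')\phi(\theta')d\theta\,d\theta'$, where
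$$\mathsf k(s)=2\operatorname{Re}\sum_l(1+\lambda2^{-M^l})v_lv_l^*e^{i\omega_ls}-\lambda\sum_{k\in\mathbb Z}2^{-|k|}e^{2\pi iks}I.$$
This kernel is real, continuous and circulant, and $\mathsf k(-s)=\mathsf k(s)^\top$. Define
$$\mathcal B\phi=2\int_{-1}^0(1+\theta)\mathsf k(-\theta)\phi(\theta)d\theta.$$
Extending $\phi$ by zero as in Proposition 1, put
$$W_Q(\phi)=\int_0^1Q(\phi_t)dt=\iint\big(1+\min(\theta,\theta')\big)\phi(\theta)^\top\mathsf k(\theta-\theta')\phi(\theta')d\theta\,d\theta'.$$
Differentiation gives
$$D^+W_Q(\phi)=\phi(0)^\top\mathcal B\phi-Q(\phi).\tag{19}$$
Let $\vartheta=\kappa_0/\kappa_1$ and $q(\phi)=\vartheta\int|\phi|_1^2-\kappa_0Q(\phi)$, which is nonnegative by (18). The functional $W(\phi)=\int_0^1q(\phi_t)dt$ satisfies $0\le W\le\bar c\int|\phi|^2$ and
$$D^+W(\phi)=\vartheta|\phi(0)|_1^2-\kappa_0\phi(0)^\top\mathcal B\phi-q(\phi).$$
This proves (14).

Finally, $\hat B(\omega_l)$ is circulant, so $v_l$ is an eigenvector, with eigenvalue $\beta_l$ say. Along $x(t)=\operatorname{Re}(v_le^{i\omega_lt})$ we have $x_t\in\mathcal E$ and $Q(x_t)=1/2$. Averaging (19) over a period gives $\frac12\operatorname{Re}\beta_l=\frac12$, which is (16). ∎

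By Theorems 2 and 3, the best constant for one delay is exactly $\sqrt r$ whenever $r$ is a Hadamard order, for instance a power of two. For general delays it lies in $[2r/\pi,\;2r/\pi+1-2/\pi]$. Thus distributed delays raise the worst-case loss of quadratic functionals from order $\sqrt r$ to order $r$.

## V. Example

Consider a follower car with spacing error $x_1$ and relative velocity $x_2$, where the velocity acts on the spacing with a delay $\tau>0$:
$$\dot x_1(t)=x_2(t-\tau),\qquad\dot x_2(t)=u(t).$$
Under $u=-\epsilon^2x_1-2\epsilon x_2$, the characteristic equation in the variable $z=s/\epsilon$ is $z^2+2z+e^{-\epsilon\tau z}=0$. For small $\epsilon\tau$, all its roots lie in the open left half-plane. Hence the system is exponentially stabilizable for every $\tau$.

Here $\mathbb K$ is the first coordinate axis, and (5) reads $2X_{21}\cos(\omega\tau)\le-\varepsilon$ for all $\omega$, which is impossible. By Theorem 1 and the remark following it, the system has no SCLKF for any $\tau>0$, even if an arbitrary diffusion term $\rho(x_t)dw$ is added. The analogue of Artstein's theorem therefore fails for the functionals of Definition 1, already for two states and arbitrarily small delay.

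## VI. Conclusion

For noise-free linear time-delay systems, a frequency inequality decides whether an SCLKF exists, and quadratic functionals suffice. With undelayed multiplicative noise, functionals of quadratic growth can certify larger gains, by a worst-case factor of order $\sqrt r$ for one delay and asymptotic to $2r/\pi$ for general delays. We have not determined whether Theorem 2 holds without the growth assumption or with delayed noise.
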